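\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{On the Consensus Value of Averaging Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value on which a system of averaging maps agrees is known to depend
continuously on the initial profile. We determine which dependences
occur for polynomial proper averaging maps with rational coefficients.
If auxiliary agents are allowed, they are exactly the log-H\"older
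continuous functions which have a fully polynomial approximation scheme.
For time-dependent smooth averaging maps we also find the optimal
modulus of continuity in terms of the rate of convergence. The critical
rate is $t^{-1/2}$. Both theorems are compared with the continuity
result of Lorenz and Lorenz and with work on analog computation.
Examples include a polynomial system whose consensus value is nowhere
H\"older continuous as a function of one agent's initial value.
\end{abstract}

\section{Introduction}
This note concerns discrete-time consensus systems, which are studied in
multi-agent coordination \cite{Moreau} and, as iterations of means, in
analysis \cite{Borwein,Krause,MP}. Lorenz and Lorenz \cite{LL} proved
that an equicontinuous and equiproper family of averaging maps drives
every profile to a consensus. They added that the value agreed on is a
continuous function of the initial profile.

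We ask which continuous functions arise in this way. Without a
restriction on the maps there is little to say, since the agents can
jump to any prescribed mean in one step. For a linear map the answer is
a weighted arithmetic mean. For a polynomial map one might expect a
similarly tame answer: the convex hull of the agents shrinks at every
step, and the nonlinear terms fade as it does.

We show that the fading nonlinear terms can still carry out any
polynomial-time computation and steer the agents to its result. This
gives an exact description of the consensus values of polynomial proper
averaging maps. We then show how slowly a smooth system has to converge
before its consensus value can become irregular. To our knowledge
neither question has been treated before. Throughout, the agents are
scalar and communication is unrestricted.

Section~\ref{sec:results} states the results, and
Section~\ref{sec:comparison} relates them to earlier work. The examples
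in Section~\ref{sec:examples} show that the estimates are sharp. The
proofs are given in Appendix~\ref{app:proofs}.

\section{Realization and regularity results}
\label{sec:results}
Let $S=[-1,1]$ and $n\ge2$. We study the system
\begin{equation}\label{eq:sys}
x(t+1)=f_t(x(t)),\qquad f_t:S^n\to S^n,
\end{equation}
for $t=0,1,\dots$. A \emph{profile} $x=(x^1,\dots,x^n)$ has the
\emph{hull} $[\min_i x^i,\max_i x^i]$, whose length is denoted by
$\Delta(x)$. It is a \emph{consensus} if $\Delta(x)=0$. We write
$\bar x$ for the arithmetic mean and $\var(x)=\sum_i(x^i-\bar x)^2$. The
maximum norm and its operator norm are $\norm{\cdot}$, and the Euclidean
norm is $|\cdot|$. The letters $c,C$ stand for positive constants which
may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

As in \cite{LL}, $f$ is an \emph{averaging map} if the hull of $f(x)$
always lies in the hull of $x$. It is \emph{proper} if the inclusion is
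strict unless $x$ is a consensus. If all coordinates of the solution
with $x(0)=x$ tend to one limit, this limit is the \emph{consensus
value} $\gamma(x)$. It exists when all $f_t$ equal one continuous proper
averaging map \cite{Krause,LL}. Since it lies in the hull of every
$x(T)$, two solutions satisfy
\begin{multline}\label{eq:basic}
|\gamma(x)-\gamma(x')|\le\Delta(x(T))+\Delta(x'(T))\\
+\norm{x(T)-x'(T)}.
\end{multline}

We let $k\ge0$ agents start from arbitrary values and the remaining ones
from fixed values.

\begin{defn}
A function $g:S^k\to S$ is \emph{realizable} if there are $n\ge k$, a
proper averaging map $f$ on $S^n$ whose components are polynomials with
rational coefficients, and a rational point $z\in S^{n-k}$, such that
the system \eqref{eq:sys} with $f_t=f$ has
\[
\gamma(u,z)=g(u)\qquad\text{for all }u\in S^k.
\]
\end{defn}

Realizability will be described by one analytic and one algorithmic
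condition.

\begin{defn}
A function $g:S^k\to S$ is \emph{log-H\"older} if there are $C,a>0$ such
that
\[
|g(u)-g(u')|\le C\bigl(\log(1/s)\bigr)^{-a}
\]
whenever $0<s=\norm{u-u'}\le\frac12$. It has a \emph{fully polynomial
approximation scheme} if some algorithm, given an integer $N\ge1$ and a
rational $u\in S^k$, returns a rational number within $1/N$ of $g(u)$ in
time polynomial in $N$ and in the bit length of $u$.
\end{defn}

Near a consensus the nonlinear terms of $f$ can move the agents only by
small steps, whose sizes we cannot prescribe exactly. The following
lemma says that such steps are enough to evaluate $g$.

\begin{lem}\label{lem:euler}
Let $g:S^k\to S$ be log-H\"older with a fully polynomial approximation
scheme. There are a polynomial map $v:\R^\nu\to\R^\nu$ with rational
coefficients, a rational $z_0\in S^{\nu-k}$ and constants
$h_*,R_0,C_0,b>0$ with the following property. For every $u\in S^k$ and
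every finite or infinite sequence $h_t>0$ with $\sum_t h_t^2<h_*$, the
iterates
\[
Z(0)=(u,z_0),\qquad Z(t+1)=Z(t)+h_t\,v(Z(t))
\]
satisfy $|Z(t)|\le R_0$, and their last coordinate satisfies
\[
|Z^\nu(t)-g(u)|\le C_0(1+\tau_t)^{-b},\qquad
\tau_t=\textstyle\sum_{s<t}h_s.
\]
\end{lem}

This leads to the main theorem.

\begin{thm}\label{thm:main}
A function $g:S^k\to(-1,1)$ is realizable if and only if it is
log-H\"older and has a fully polynomial approximation scheme. In that
case $f$ can be chosen such that
$\min_j x^j<f^i(x)<\max_j x^j$ for all $i$ and every $x$ which is not a
consensus.
\end{thm}

The realization is exact. One map on a fixed finite number of agents
serves all inputs $u$, and it is a proper averaging map on the whole of
$S^n$. The case $k=0$ identifies the numbers on which such systems can
agree.

\begin{cor}
A number in $(-1,1)$ is the consensus value of a rational profile under
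a polynomial proper averaging map with rational coefficients if and only
if it can be computed to accuracy $2^{-j}$ in time $2^{O(j)}$.
\end{cor}

For linear maps only rational numbers occur.

We now return to time-dependent maps and ask how the modulus of
continuity of $\gamma$ is tied to the speed of convergence. Call a
family $F$ of averaging maps \emph{$C^3$-bounded} if its members are of
class $C^3$ on $S^n$, with a common bound on their derivatives up to
order three. Fix a compact interval $S_0\subset(-1,1)$.

The Jacobian of an averaging map at a consensus is row-stochastic. Hence
$\norm{Df(x)}\le1+C\Delta(x)$, and $T$ steps inside a hull of length
$\rho$ magnify a perturbation by at most $\exp(C\rho T)$. This bound
allows growth after about $\rho^{-1}$ steps. In fact about $\rho^{-2}$
steps are needed.

\begin{lem}\label{lem:sens}
Let $F$ be a $C^3$-bounded family of averaging maps. There is $C$ such
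that for all $T\ge1$, all $f_1,\dots,f_T\in F$, all $\rho>0$ and all
$x\in S_0^n$ with $\Delta(x)\le\rho$,
\[
\norm{D(f_T\circ\dots\circ f_1)(x)}\le
\exp\bigl(C\rho\sqrt T+C\rho^2T\bigr).
\]
\end{lem}

\begin{thm}\label{thm:modulus}
Let $(f_t)$ be a sequence from a $C^3$-bounded family of averaging maps.
Suppose that there are $A,r>0$ such that every solution of
\eqref{eq:sys} satisfies
\begin{equation}\label{eq:rate}
\Delta(x(t))\le A(1+t)^{-1/r}.
\end{equation}
Then there are $C,a>0$ such that for $x,x'\in S_0^n$ with
$0<s=\norm{x-x'}\le\frac12$,
\[
|\gamma(x)-\gamma(x')|\le
\begin{cases}
Cs&\text{if }r<2,\\
Cs^{a}&\text{if }r=2,\\
C\bigl(\log(1/s)\bigr)^{-1/(r-2)}&\text{if }r>2.
\end{cases}
\]
\end{thm}

Example~\ref{ex:sharp} shows that $a$ may have to be arbitrarily small
and that the exponent $1/(r-2)$ is optimal for every $r>2$. It uses
three agents and a single map, which is polynomial when $r$ is an even
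integer.

\section{Comparison with results on consensus values and on analog
computation}
\label{sec:comparison}
The closest statement on consensus values is \cite[Corollary II.6]{LL},
which gives continuity without a modulus.\footnote{It is derived there
from a lemma on arbitrary equicontinuous sequences of maps. That lemma
needs a further hypothesis, as the iteration of $x\mapsto x^2$ on
$[0,1]$ shows. For averaging maps continuity follows from
\eqref{eq:basic}.} Example~\ref{ex:smooth} shows that no modulus is
available even for $C^\infty$ maps. Theorems~\ref{thm:main} and
\ref{thm:modulus} give the optimal ones for polynomial maps and for a
given rate. Theorem~\ref{thm:main} also shows that nothing is gained by
requiring every agent to enter the interior of the hull, as in Moreau's
convexity assumption \cite{Moreau}.

In the theory of means, $\gamma$ is called the invariant or compound
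mean. Its existence and uniqueness are known under weak hypotheses
\cite{MP}. The classical examples, such as the arithmetic-geometric
mean, converge rapidly and have analytic limits \cite{Borwein}. The
elementary bound $\exp(C\rho T)$ gives a Lipschitz limit whenever the
diameters are uniformly summable, in particular for $r<1$.
Lemma~\ref{lem:sens} moves this threshold to its true position $r=2$.
One step of its proof is a variant of Glaeser's inequality
$|\psi'|\le C\sqrt\psi$ for nonnegative functions \cite{Glaeser}.

Protocols which agree on a prescribed function were designed by Bauso,
Giarr\'e and Pesenti \cite{Bauso} and by Cort\'es \cite{Cortes}. They
respect a communication graph, which we do not attempt. Their update
rules are built from the target function, whereas ours have to be
polynomial however irregular the target is.

The closest result on computation is due to Bournez, Gra\c{c}a and Pouly
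\cite{BGP}. They characterize the polynomial-time computable real
functions by polynomial differential equations with solutions of
polynomial length. There, polynomial time in $N$ buys the accuracy
$2^{-N}$. In Theorem~\ref{thm:main} it buys $1/N$, and the resulting
class is strictly larger (Example~\ref{ex:takagi}). Their theorem also
does not cover our step sizes, which cause errors that are only
polynomially small. Computation by polynomial vector fields under Euler
discretization has recently been studied by Bournez \cite{Bournez}, and
Lemma~\ref{lem:euler} is in the same spirit.

We prove that lemma in full, but its components are familiar. Stacks are
coded as by Siegelmann and Sontag \cite{SS}, clocked copying of
registers goes back to Branicky \cite{Branicky}, and a median over
shifted grids is used in \cite{LSYZ}. The step specific to consensus is
to run the computation inside a shrinking hull, by a map that is
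averaging at every profile, without ever cutting the unknown result out
of the hull.

\section{Examples and Counterexamples}
\label{sec:examples}
The first example shows that Theorem~\ref{thm:modulus} is sharp.

\begin{ex}[An undecided third agent]\label{ex:sharp}
Let $n=3$, $r\ge2$ and $0<\eps\le\frac12$. Put $\mu=(x^1+x^2)/2$ and
define $\tilde x^1=x^1$, $\tilde x^2=x^2$,
\begin{gather*}
\tilde x^3=x^3+\tfrac14(x^3-\mu)(x^3-x^1)(x^2-x^3),\\
f^i(x)=(1-\eta)\tilde x^i+\eta\bar x,\qquad
\eta=\eps\,(\var(x)/3)^{r/2}.
\end{gather*}
In $\tilde x$ the third agent has moved towards the nearer of the other
two. Indeed, if that is agent 2, then $(x^3-\mu)(x^3-x^1)\in[0,4]$, and
the formula is symmetric in agents 1 and 2. So $f$ is a proper averaging
map with $\Delta(f(x))\le\Delta(x)-c\eps\Delta(x)^{1+r}$, which gives
\eqref{eq:rate}. It is polynomial for even $r$. It is $C^3$ for all
$r>2$, because $\eta(\bar x-\tilde x^i)$ is a sum of functions of the
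differences $x^i-x^j$ which are homogeneous of degree greater than three
and smooth away from consensus.

Start from $(-\frac12,\frac12,\frac s2)$ and write
$x(t)=(\mu_t-\rho_t,\mu_t+\rho_t,\mu_t+\rho_t\xi_t)$. Then $\xi_0=s$,
$\rho_t-\rho_{t+1}\asymp\eps\rho_t^{1+r}$, and
\begin{align*}
\xi_{t+1}&=\xi_t+\tfrac14\rho_t^2\xi_t(1-\xi_t^2),\\
\mu_{t+1}&=\mu_t+\tfrac13(\rho_t-\rho_{t+1})\xi_t.
\end{align*}
For $s=0$ the consensus value is $0$. For $0<s<\frac12$ the sequence
$\xi_t$ increases, and since $\sum\rho_t^2=\infty$ there is a first time
$T$ with $\xi_T\ge\frac12$. Then $\gamma\ge\rho_T/6$ and
\[
\log\frac1s\ge c\sum_{t<T}\rho_t^2\ge
\frac c\eps\int_{\rho_T}^{1/2}\rho^{1-r}\,d\rho,
\]
with $c$ independent of $\eps$. Hence
$\gamma\ge c(\log(1/s))^{-1/(r-2)}$ for $r>2$, and
$\gamma\ge s^{C\eps}/12$ for $r=2$.
\end{ex}

Smoothness without a rate gives nothing beyond continuity.

\begin{ex}[No modulus for $C^\infty$ maps]\label{ex:smooth}
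Let $\omega$ be nondecreasing with $\omega(s)\to0$ as $s\to0$. Choose
$s_j\downarrow0$ with $\omega(s_j)\le4^{-j}$. In Example~\ref{ex:sharp}
take $\eta=\psi(\var(x))$, where $\psi$ is $C^\infty$, $\psi(0)=0$, and
$0<\psi\le\frac14$ on $(0,3]$. The map is still a proper averaging map.
For every $j\ge1$ make $\psi$ so small on $[0,3\cdot4^{-j}]$ that
$\rho_t$ stays in $[2^{-j-1},2^{-j}]$ long enough for $\xi_t$ to grow
from $s_j$ to $\frac12$. For $s=s_j$ we get $\gamma\ge2^{-j}/12$, which
is not $O(\omega(s_j))$.
\end{ex}

In these examples we found one bad initial value of the third agent.
Theorem~\ref{thm:main} yields a polynomial system in which every initial
value of one agent is bad.

\begin{ex}[A nowhere H\"older consensus value]\label{ex:takagi}
Consider the function of Takagi type
\[
g(u)=\sum_{j\ge1}j^{-2}\dist(2^ju,\Z)\in[0,\pi^2/12].
\]
The first $N$ terms approximate $g$ within $1/N$, and their sum has
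Lipschitz constant at most $2^{N+1}$. So $g$ is log-H\"older and has a
fully polynomial approximation scheme, and it is realizable.

On a dyadic interval of length $2^{-j}$, the terms of index less than
$j$ are affine. Those of index greater than $j$ vanish at the endpoints
and at the midpoint. Thus $g$ at the midpoint exceeds the mean of its
values at the endpoints by $1/(2j^2)$. It follows that $g$ satisfies a
H\"older condition at no point. It is also not polynomial-time
computable in the sense used in \cite{BGP}, since such functions vary by
at most $2^{-N}$ on intervals of length $2^{-p(N)}$ for some polynomial
$p$ \cite{Ko}.
\end{ex}

\appendices
\section{Proofs}
\label{app:proofs}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:euler}]
Call a map an \emph{expression} if it is built from variables and
rational constants by sums, products and absolute values. Expressions
are Lipschitz on bounded sets. They include maxima, minima, medians and
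the projection $\sat z=(|z+1|-|z-1|)/2$ onto $S$. In Steps 1 and 2 we
construct an expression whose iterates approach $g(u)$ even under small
errors. In Steps 3 and 4 we execute it by Euler steps.

\emph{1) Programs which read a real input.}
A \emph{program} has finitely many lines and finitely many registers
with values in $S$. A line halts, or sets a register to $\sat A$, or
branches on the sign of $A$. Here $A$ is a rational affine function of
$u$ and the registers. A run is \emph{clean} if $|A|\ge1$ at each
branching. Since $A$ can be scaled, any fixed gap around $0$ will do.

Code the current line by a unit vector, and let the state $w$ consist of
this vector and the registers. Multiply the successor state prescribed
by each line with the coordinate of that line, add the results, and
apply $\sat$ coordinatewise. At a branching, mix the two successors with
the weights $(1\pm\sat A)/2$, and at a halt keep the state. This gives
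an expression $W(u,w)$ which has coordinates in $S$ and reproduces every
clean run.

A register can hold a binary word $b_1b_2\dots b_l$ as
$y=\sum_i(2b_i+1)4^{-i}$, as in \cite{SS}. Pushing and popping a known
bit are affine. The tests $A=8y-1$ for emptiness and $A=8y-5$ for the
first bit are clean. Hence programs simulate multitape Turing machines
with a constant slowdown.

For $j=0,\dots,2k$ let program $j$ start with a number $\lambda$ in one
register and $0$ in the others. Assume that $|2^L\lambda-1|\le1/10$ for
an integer $L\ge2$. The program does the following.
\begin{enumerate}
\item[a)] It doubles $\lambda$ until the result exceeds $3/8$. This is
clean and determines $L$ in $O(L)$ steps.
\item[b)] It computes $N=\lfloor L^{1/a}\rfloor$ and $q=q(N)\ge1$. The
integer $a$ is fixed below, and $q$ is an integer polynomial such that
$\norm{u-u'}\le2^{2-q}$ implies $|g(u)-g(u')|\le1/N$. It exists because
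$g$ is log-H\"older.
\item[c)] For $i=1,\dots,k$ it extracts the first $q$ binary digits of
\[
z_{ij}=\frac{u^i+1}4+\frac j{4k+2}\in[0,1).
\]
To find the next digit from the current remainder $y$, it applies
$z\mapsto\sat(2z)$ to $y-\frac12$ exactly $q$ times and branches on the
sign.
\item[d)] From the digits it obtains a rational $u'\in S^k$ with
$\norm{u-u'}\le2^{2-q}$. It runs the approximation scheme on $(N,u')$,
writes a dyadic number within $3/N$ of $g(u)$ into an output register,
and halts.
\end{enumerate}
Call $j$ \emph{good} for $u$ and $L$ if
$\dist(2^qz_{ij},\Z)\ge1/(4k+2)$ for all $i$. Then every remainder
tested in c) has $|y-\frac12|\ge2^{-q}/(4k+2)$, so the tests have a
fixed gap and the run is clean. It takes $O(L)+N^{O(1)}$ steps. For
suitable integers $a$ and $B$ this is at most $B(L-1)$.

As $2k+1$ is odd, $\dist(2^q(z_{ij}-z_{ij'}),\Z)\ge1/(2k+1)$ for
$j\ne j'$. So each $i$ spoils at most one $j$, and at least $k+1$ of the
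$2k+1$ programs are good.

\emph{2) Restarting the programs.}
Let $W_j$ be the expression for $B$ steps of program $j$. Let
$I_j(\lambda)$ be its initial state. For a state
$y=(\lambda,\theta,(w_j)_j,o)$ put $e=(1+\sat(20\theta-7))/2$, and let
$o^*$ be the median of the $2k+1$ output registers. Define
\begin{multline*}
G(u,y)=\sat\Bigl[(1-e)\bigl(\lambda,2\theta,(W_j(u,w_j))_j,o\bigr)\\
+e\bigl(\tfrac\lambda2,\tfrac\lambda2,
(I_j(\tfrac\lambda2))_j,o^*\bigr)\Bigr]
\end{multline*}
and $y_0=(\frac14,\frac14,(I_j(\frac14))_j,0)$. We claim that for every
$c_1>0$ there is $\delta>0$ such that every sequence starting at $y_0$
with
\begin{equation}\label{eq:pseudo}
\norm{y_{l+1}-G(u,y_l)}\le\delta\exp(-c_1l)
\end{equation}
satisfies, uniformly in $u$,
\begin{equation}\label{eq:output}
|o_l-g(u)|\le C(1+l)^{-1/(2a)}.
\end{equation}

Without errors the iteration runs in rounds $L=2,3,\dots$. Round $L$
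begins with $\lambda=\theta=2^{-L}$. It has $L-1$ steps with $e=0$,
followed by one step with $e=1$. The steps of round $L$, and the step
before them, have index at least $L^2/4-2$. By \eqref{eq:pseudo} their
errors are at most $\delta_L=\delta\exp(2c_1-c_1L^2/4)$. Let
$\Lambda\ge2$ be a Lipschitz constant of all $W_j(u,\cdot)$ on
$\norm w\le2$. Choose $\delta\le1$ such that
\[
\textstyle\sum_{L\ge2}L^2(2\Lambda)^L\delta_L\le1/100.
\]
A step in round $L$ adds at most $2^{L+1}\delta_L$ to the relative
errors of $\lambda$ and $\theta$. By induction these stay below $1/10$.
Since $e=0$ for $\theta\le0.3$ and $e=1$ for $\theta\ge0.4$, the values
of $e$ are exactly those of the iteration without errors.

In round $L$, each $w_j$ stays within $L\Lambda^L\delta_L\le1/L$ of an
exact orbit of $W_j$ started with an admissible $\lambda$. A majority of
the programs is good, so the median stored at the end of the round is
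within $CL^{-1/a}$ of $g(u)$. Until it is overwritten, its error grows
by $O(1/L)$ at most. Round $L+1$ ends before step $(L+2)^2$, and
\eqref{eq:output} follows.

\emph{3) A clock.}
Write the assignment $y\leftarrow G(u,y)$ as a list of $p\ge2$
instructions on an enlarged vector $Y$ of registers. Every subexpression
gets its own register, initially $0$, and the last instructions copy the
result to $y$. Choose an integer $R\ge4$ such that all subexpressions
are bounded by $R/2$ for $u\in S^k$ and $\norm y\le2$. An absolute value
$|z|$ is obtained with one more register $s$ by $s\leftarrow z/R$, then
$s\leftarrow\sign s$, and then forming $zs$.

So there are two kinds of instructions. The first is
$Y^i\leftarrow P(u,Y)$ with a polynomial $P$ not involving $Y^i$. The
second is $Y^i\leftarrow\sign Y^i$. To instruction $j$ we attach the
vector field $F_j$ whose only nonzero component is the $i$th, equal to
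\[
P(u,Y)-Y^i\qquad\text{or}\qquad Y^i\bigl(1-(Y^i)^2\bigr),
\]
respectively.

Identify $\R^2$ with $\mathbb C$, and cut the circle into the arcs
$J_j=[2\pi(j-1)/p,2\pi j/p)$. There are rational vectors $a_j\in\R^2$
and $\kappa>0$ such that for $1\le|\zeta|\le1+\kappa$ we have
$\langle a_j,\zeta\rangle\ge1$ if $\arg\zeta$ is in the middle quarter
of $J_j$, and $\langle a_j,\zeta\rangle\le1-\kappa$ if
$\arg\zeta\notin J_j$. To see this, approximate the vector of length
$1/\cos(\pi/(2p))$ which points to the middle of $J_j$. The vector field
$v$ is
\begin{gather*}
\dot u=0,\qquad\dot\omega=-\omega^3,\qquad
\dot\zeta=\mathrm i\omega\zeta,\\
\dot\sigma_j=\sigma_j(1-\sigma_j)
\bigl(\langle a_j,(\mathrm i+\omega)\zeta\rangle-\omega\bigr),\\
\dot Y=\textstyle\sum_{j=1}^p\sigma_jF_j(u,Y),
\end{gather*}
with the register $o$ listed last. Initially $\zeta=1$ and
$\omega=1/H_0$ for a large integer $H_0$. The initial $\sigma_j\in(0,1)$
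are rational and such that $\ell_j=\log(\sigma_j/(1-\sigma_j))$ is
within $1$ of $H_0(\langle a_j,\zeta\rangle-1)$. Until $H_0$ is fixed,
all constants are independent of it.

Let $h_*$ be small. Any finite initial part of $(h_t)$ can be continued
with $\sum h_t^2<h_*$ and $\sum h_t=\infty$, so we assume the latter.
Put $H=1/\omega$, and let $\varphi$ be the accumulated argument of
$\zeta$. An Euler step of size $h$ multiplies $\zeta$ by
$1+\mathrm ih\omega$ and divides $H$ by $1-h\omega^2$. Hence
$1\le|\zeta|\le1+\kappa$ at all times. Up to $O(h^2)$, the increments of
$\varphi$, $H$, $H^2$ and $H\zeta$ are $h\omega$, $h\omega$, $2h$ and
$h(\mathrm i+\omega)\zeta$.

If $A_j$ denotes the last factor in $\dot\sigma_j$, the step multiplies
$\sigma_j$ by $1+h(1-\sigma_j)A_j$ and $1-\sigma_j$ by $1-h\sigma_jA_j$.
So $\sigma_j$ stays in $(0,1)$, and $\ell_j$ grows by $hA_j+O(h^2)$.
Summing these increments gives, at all times,
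\begin{equation}\label{eq:clock}
\begin{gathered}
H=H_0+\varphi+O(1),\qquad H^2=H_0^2+2\tau_t+O(1),\\
\ell_j=H(\langle a_j,\zeta\rangle-1)+O(1).
\end{gathered}
\end{equation}

\emph{Slot} $(l,j)$ consists of the steps which start with
$\varphi\in2\pi l+J_j$. In it $H\asymp H_0+l$, and $h_t$ is comparable
to $H$ times the increment of $\varphi$. By \eqref{eq:clock},
$\sigma_j\ge c$ on the middle quarter, and $\sigma_i\le C\exp(-\kappa H)$
throughout for $i\ne j$. The sums over the slot therefore satisfy
\begin{equation}\label{eq:gates}
\begin{aligned}
\textstyle\sum_th_t\sigma_j&\ge c(H_0+l),\\
\textstyle\sum_th_t\sigma_i&\le C\exp(-c(H_0+l))\quad(i\ne j).
\end{aligned}
\end{equation}

\emph{4) Each slot executes its instruction.}
Call a quantity \emph{negligible} if it is $O(\exp(-c(H_0+l)))$. As long
as $\norm Y\le R$, the terms with $i\ne j$ contribute increments of
negligible total size $\delta'\le1$ during slot $(l,j)$. In particular,
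all registers except the one addressed change negligibly. Put
$k_t=h_t\sigma_j$, which we may assume to be at most $1/6$.

For an instruction $Y^i\leftarrow P$, the value of $P$ is constant up to
a negligible error. Up to such an error, $Y^i$ is thus a convex
combination of its old value and $P$. The weight of the old value is
$\prod(1-k_t)$, and by \eqref{eq:gates} it is negligible at the end of
the slot.

For an instruction $s\leftarrow\sign s$ we count time from the start of
the slot. Then $|s_0|\le1$ and
\[
s_{t+1}=\psi_t(s_t)+d_t,\qquad\psi_t(s)=s+k_ts(1-s^2),
\]
with $\sum|d_t|\le\delta'$. On $[-2,2]$ the map $\psi_t$ moves $s$
towards $\sign s$ without passing it, so $|s_t|\le1+\delta'$. We show
that $s_0s_t-|s_0|$ is negligible at the end of the slot. This is clear
if $|s_0|<2\sqrt{\delta'}$. Otherwise assume $s_0>0$ by symmetry. Then
$s_t$ and $\psi_t(s_t)$ stay in $[s_0/2,2]$. On this interval
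\[
\frac1{\psi_t(s)}-1=\Bigl(\frac1s-1\Bigr)
\Bigl(1-\frac{k_t(1+s)}{1+k_t(1-s^2)}\Bigr),
\]
and the last factor lies in $[0,1-k_t/2]$. Adding $d_t$ changes the
reciprocal by at most $4|d_t|/s_0^2$. At the end of the slot we obtain
\[
s_0|1-s_t|\le2\exp\bigl(-\tfrac12\textstyle\sum k_t\bigr)
+4\sqrt{\delta'},
\]
which is negligible. Hence the three instructions for an absolute value
return $|z|$ with a negligible error.

For large $H_0$, induction over the steps now shows that every register
stays within $1$ of $[-R/2,R/2]$, so the assumption $\norm Y\le R$ never
fails. It also shows that the values $y_l$ after $l$ revolutions of
$\zeta$ satisfy $\norm{y_l}\le2$ and
\[
\norm{y_{l+1}-G(u,y_l)}\le C\exp(-c_1(H_0+l))
\]
for some $c_1>0$. We fix $H_0$ so large that \eqref{eq:pseudo} holds.
During the next revolution the register $o$ lies between $o_l$ and
$o_{l+1}$, up to a negligible error. Finally
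$1+l\ge c\sqrt{1+\tau_t}$ by \eqref{eq:clock}. Thus \eqref{eq:output}
proves the lemma with $b=1/(4a)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Step 1 proves necessity. For sufficiency, two agents span a moving frame
in which the others perform the Euler steps of Lemma~\ref{lem:euler}.
The frame contracts towards the current estimate of $g(u)$, slowly
enough that $g(u)$ never leaves it.

\emph{1) Necessity.}
We use the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}: if
$\phi,\psi$ are continuous semialgebraic functions on a compact
semialgebraic set and $\psi$ vanishes wherever $\phi$ does, then
$|\psi|^N\le C|\phi|$ for some $N$ and $C$. Since $f$ is proper, it
gives $\Delta(x)-\Delta(f(x))\ge c\Delta(x)^{1+r}$ for some integer
$r\ge1$. So $\Delta(x(t))^{-r}$ grows by at least $rc$ per step until a
consensus is reached, and \eqref{eq:rate} holds.

Let $\Lambda\ge2$ be a Lipschitz constant of $f$. By \eqref{eq:basic},
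\[
|\gamma(x)-\gamma(x')|\le2A(1+T)^{-1/r}+\Lambda^Ts,\quad
s=\norm{x-x'}.
\]
The choice $T=\lfloor\log(1/s)/(2\log\Lambda)\rfloor$ shows that
$\gamma$ is log-H\"older. To approximate it within $1/N$, iterate $f$
for $T=O(N^r)$ steps, rounding within $S^n$ to $O(T)$ binary digits
after each step. This takes polynomial time.

\emph{2) The map.}
Take the data of Lemma~\ref{lem:euler} and let $n=\nu+3$. Write the last
two agents as $\mu-\rho$ and $\mu+\rho$. For $\rho\ne0$ the others have
the relative positions
\[
\xi^i=(x^i-\mu)/\rho,\qquad\xi=(\alpha,\beta)\in\R^\nu\times\R.
\]
For an integer $D\ge\max\{1,\deg v\}$ define the polynomials
\begin{align*}
V(\xi)&=\bigl(\beta^Dv(\alpha/\beta),0\bigr),\\
K(\xi)&=K_0(16|\xi|^2-1)(1+|\xi|^2)^D.
\end{align*}
The integer $K_0\ge1$ is chosen so that $K\ge\norm V$ for
$|\xi|\ge\frac12$. Fix an integer $M\ge\max\{D+1,1/b\}$. For a small
rational $\eps>0$ put
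\begin{gather*}
h=\eps^2\rho^{4M},\qquad P=\alpha^\nu-\mu\beta,\qquad Q=\rho\beta,\\
\eta'=\eps^3\rho^{6M-2}(P^2+Q^2),\qquad
\eta''=\eps^4\var(x)^{3M+1},\\
\eta=\eta'+\eta'',\qquad\theta=2PQ/(P^2+Q^2),
\end{gather*}
with $\theta=0$ if $P=Q=0$. Let $\tilde x^i=x^i+\rho h(V^i-K\xi^i)$ for
$i\le\nu+1$, and $\tilde x^i=x^i$ for the last two agents. The map is
\begin{equation}\label{eq:map}
f^i(x)=(1-\eta)\tilde x^i+\eta'(\mu+\rho\theta)+\eta''\bar x.
\end{equation}
The powers of $\rho$ clear all denominators. Thus $hK$,
$\tilde x^i-x^i$, $\eta'$ and $\eta'\theta$ are polynomials in $x$ with
rational coefficients, and they vanish for $\rho=0$. So $f$ is
polynomial. For small $\eps$ we have $|hK|\le\frac12$ and
$\eta\le\frac12$ on $S^n$, and $\eta',\eta''\ge0$.

We check that $\tilde x^i$ lies in the hull of $x$. Only $\rho\ne0$ and
$i\le\nu+1$ need attention. The relative position of $\tilde x^i$ is
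$(1-hK)\xi^i+hV^i$. If $|\xi|\le\frac12$, it lies in $[-1,1]$ for small
$\eps$. If $|\xi|\ge\frac12$, it is a convex combination of $\xi^i$ and
$V^i/K\in[-1,1]$. This proves the assertion. Since $|\theta|\le1$,
\eqref{eq:map} is a convex combination of three points of the hull. If
$x$ is not a consensus, then $\eta''>0$ and $\bar x$ is an interior
point. Hence all $f^i(x)$ are interior points, and $f$ is a proper
averaging map.

\emph{3) The motion in the frame.}
Start from $x(0)=(u,z_0,1,-1,1)$, so that $\mu_0=0$ and
$\rho_0=\beta_0=1$. The passage from $\tilde x$ to $f(x)$ applies the
same affine map to all agents and preserves relative positions.
Therefore
\[
\rho_{t+1}=(1-\eta_t)\rho_t,\qquad\xi(t+1)=(1-hK)\xi(t)+hV.
\]
By Step 2 we have $\norm{\xi(t)}\le1$, $\rho_t>0$ and $\beta_t>0$ for
all $t$. The quotient $Z=\alpha/\beta$ performs exact Euler steps for
$v$, with step sizes
\[
h_t=h\beta_t^{D-1}/(1-hK).
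\]
Put $E_t=|Z^\nu(t)-g(u)|$ and $e_t=(g(u)-\mu_t)/\rho_t$. We prove by
induction that, for small $\eps$,
\begin{equation}\label{eq:induction}
|Z(t)|\le R_0,\qquad E_t\le C_0\rho_t^2,\qquad|e_t|\le1.
\end{equation}
This holds for $t=0$. Assume it for all $t<T$. The constants below do
not depend on $\eps$, $u$ or $T$.

The coordinate $\beta$ decreases only when $K>0$, that is, when
$|\xi|=\beta\sqrt{1+|Z|^2}>\frac14$. It then loses at most half its
value. So $\beta_t\ge1/(8\sqrt{1+R_0^2})$ for $t<T$. Moreover
$P/Q=(Z^\nu-\mu)/\rho$ is bounded by $1+C_0$. Consequently, for $t<T$,
\[
h_t\asymp\eps^2\rho_t^{4M},\quad\eta_t\asymp\eps^3\rho_t^{6M},\quad
\eta''_t\le C\eps\rho_t^2\eta_t.
\]
The numbers $d_t=\rho_t-\rho_{t+1}=\eta_t\rho_t$ have sum at most $1$,
and we get
\[
h_t^2\le C\eps d_t,\qquad
\rho_{t+1}^{-2M}-\rho_t^{-2M}\le C\eps h_t.
\]
By the first inequality, Lemma~\ref{lem:euler} applies up to time $T$ if
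$\eps$ is small. By the second,
$\tau_t\ge(\rho_t^{-2M}-1)/(C\eps)$ for $t\le T$. For $C\eps\le1$ this
gives $E_T\le C_0\rho_T^{2Mb}\le C_0\rho_T^2$. So the first two parts of
\eqref{eq:induction} hold at time $T$. The same bound on $\tau_t$ gives
\begin{equation}\label{eq:late}
E_t\le C\eps^{b/2}\rho_t^2\qquad
\text{if }t\le T,\ \rho_t\le1-\sqrt\eps.
\end{equation}

\emph{4) The target stays in the hull.}
Let $\Theta(z)=2z/(1+z^2)$, so that $\theta=\Theta(P/Q)$. From
\eqref{eq:map},
\[
(1-\eta_t)e_{t+1}=e_t-\eta'_t\theta_t
-\eta''_t(\bar x(t)-\mu_t)/\rho_t.
\]
The function $\Theta$ is $2$-Lipschitz, so
$|\theta_t-\Theta(e_t)|\le2E_t/\rho_t$. For $|e|\le1$ the value
$\Theta(e)$ lies between $e$ and $2e$, so
$|e-\eta'\Theta(e)|\le(1-\eta')|e|$. For $t<T$ it follows that
\begin{align*}
|e_{t+1}|&\le|e_t|+4\eta''_t+4\eta_tE_t/\rho_t\\
&\le|e_t|+d_t\bigl(C\eps+4E_t/\rho_t^2\bigr).
\end{align*}
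The steps with $\rho_t>1-\sqrt\eps$ have $\sum d_t\le\sqrt\eps+C\eps^3$
and $E_t/\rho_t^2\le C_0$. For the others we use \eqref{eq:late}. Since
$e_0=g(u)$,
\[
|e_T|\le\max|g|+C\bigl(\sqrt\eps+\eps^{b/2}\bigr).
\]
As $g$ is continuous with values in $(-1,1)$, this is at most $1$ for
small $\eps$. The induction is complete.

So $g(u)$ lies in the hull of $x(t)$ for every $t$. By Step 1 these
hulls shrink to a point, and therefore $\gamma(x(0))=g(u)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sens}]
We measure the perturbation of each agent with a weight which is a
concave function of its position. We may assume $\rho\le2$. Shift the
coordinates so that the left end of the initial hull is $0$. Then all
profiles which occur lie in $[0,\rho]^n$. The maps are defined on
$[-\vartheta,\vartheta]^n$, where $\vartheta>0$ is the distance from
$S_0$ to the boundary of $S$. For $0<\kappa\le\frac12$ put
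$\phi(z)=1-\kappa z^2/\rho^2$. We claim that every component $M$ of a
map in $F$ satisfies, at these profiles,
\begin{equation}\label{eq:weight}
\sum_j|\partial_jM(x)|\,\phi(x^j)\le
\Bigl(1+\frac{C\rho^2}\kappa\Bigr)\phi(M(x)).
\end{equation}

\emph{1) The quadratic terms.}
Since $M$ lies between the minimum and the maximum, the numbers
$a_j=\partial_jM(0)$ are nonnegative with sum $1$. Renumber them so that
$a_1\ge1/n$. Use the coordinates $s=x^1$ and $w_j=x^j-x^1$, where from
now on $j,l\ge2$. Let $m(s,w)=M(x)-x^1$. As $m(s,0)=0$, the Taylor
polynomial of $m$ of order two at $0$ is $\sum a_jw_j+Q$ with
\[
Q(s,w)=\sum_jq_jsw_j+\sum_{j\le l}q_{jl}w_jw_l.
\]
Fix $j,l$, possibly equal, and put $\alpha=a_j+a_l$. Let $z=(s,w)$ have
$|s|\le1$ and $w_j,w_l\in[-1,0]$, with all other coordinates zero. For
$0<t\le\vartheta/2$ the averaging property gives
$m(tz)\le0\le m(-tz)$. Since $Q$ is even, Taylor's formula yields
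\[
|Q(z)|\le\alpha/t+Ct.
\]
Take $t=\vartheta\sqrt\alpha/4$, or let $t\to0$ if $\alpha=0$. Then
$|Q|\le C\sqrt\alpha$ on this box of points $z$. By equivalence of norms
on the space of quadratic forms,
\begin{equation}\label{eq:coeff}
|q_j|\le C\sqrt{a_j},\qquad|q_{jl}|\le C(\sqrt{a_j}+\sqrt{a_l}).
\end{equation}

\emph{2) Proof of \eqref{eq:weight}.}
At the given profile let $p_i=\partial_iM(x)$ for $1\le i\le n$, and put
$\sigma=(\sum a_jw_j^2)^{1/2}$ and $e=\sigma+\rho^2$. We have
$|s|,|w_j|,|m|\le\rho$. Taylor's formula and \eqref{eq:coeff} give
\begin{gather*}
\bigl|m-\textstyle\sum a_jw_j\bigr|\le C\rho e,\qquad
|p_j-a_j|\le C(\sqrt{a_j}\,\rho+e),\\
\textstyle\sum_{i=1}^np_i=1+\partial_sm=1+O(e).
\end{gather*}
Since $a_j-C\sqrt{a_j}\rho\ge-C^2\rho^2/4$, we have $p_j\ge-Ce$.
Likewise $p_1\ge1/n-C\rho\ge-Ce$. Omitting the absolute values in
\eqref{eq:weight} therefore costs only $O(e)$. Expanding $\phi$ at $x^1$
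gives
\begin{align*}
\sum_{i=1}^np_i\phi(x^i)-\phi(M)
={}&\Bigl(\sum_{i=1}^np_i-1\Bigr)\phi(x^1)\\
&+\phi'(x^1)\Bigl(\sum p_jw_j-m\Bigr)\\
&-\frac\kappa{\rho^2}\Bigl(\sum p_jw_j^2-m^2\Bigr).
\end{align*}
Here $|\phi'|\le1/\rho$ and $\sum|p_j-a_j||w_j|\le C\rho e$, so the
first two terms are $O(e)$. For the third, note that
$\sum p_jw_j^2\ge\sigma^2-C\rho^2e$, and that
$m^2\le(1-a_1)\sigma^2+C\rho^2e$ by the Cauchy--Schwarz inequality.
Altogether the difference is at most
\[
C(\sigma+\rho^2)-\frac{\kappa\sigma^2}{n\rho^2}\le
\frac{C\rho^2}\kappa.
\]
Since $\phi(M)\ge\frac12$, this proves \eqref{eq:weight}.

\emph{3) Iteration.}
Give a perturbation $\xi$ of the profile $x$ the norm
$\max_i|\xi^i|/\phi(x^i)$. By \eqref{eq:weight}, one step multiplies it
by at most $1+C\rho^2/\kappa$. It lies between $\norm\xi$ and
$\exp(2\kappa)\norm\xi$. So the Jacobian of $T$ steps has norm at most
$\exp(2\kappa+C\rho^2T/\kappa)$. Now choose
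$\kappa=\min\{\frac12,\rho\sqrt T\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:modulus}]
Let $T=2^B-1$ with an integer $B\ge0$. Split the first $T$ steps into
blocks of lengths $2^j$, $0\le j<B$. At the start of block $j$ the hull
has length at most $A2^{-j/r}$. By Lemma~\ref{lem:sens}, the Jacobian of
$x(0)\mapsto x(T)$ has norm at most $\exp(\Gamma_B)$ on the convex set
$S_0^n$, where
\[
\Gamma_B=C\sum_{j<B}\bigl(2^{j(1/2-1/r)}+2^{j(1-2/r)}\bigr).
\]
Then \eqref{eq:basic} gives
\[
|\gamma(x)-\gamma(x')|\le2A\,2^{-B/r}+s\exp(\Gamma_B).
\]
For $r<2$ the numbers $\Gamma_B$ are bounded, and we let $B\to\infty$.
For $r\ge2$ take the largest $B$ with $\Gamma_B\le\frac12\log(1/s)$, so
that the second term is at most $\sqrt s$. If $r=2$, then
$\Gamma_{B+1}\le C(B+1)$, and the first term is at most $Cs^a$ for some
$a>0$. If $r>2$, then $\Gamma_{B+1}\le C2^{B(r-2)/r}$, and the first
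term is at most $C(\log(1/s))^{-1/(r-2)}$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Moreau}
L.~Moreau, ``Stability of multiagent systems with time-dependent
communication links,'' \emph{IEEE Trans. Autom. Control}, vol.~50,
pp.~169--182, 2005.

\bibitem{Borwein}
J.~M. Borwein and P.~B. Borwein, \emph{Pi and the AGM}. New York: Wiley,
1987.

\bibitem{Krause}
U.~Krause, ``Compromise, consensus, and the iteration of means,''
\emph{Elem. Math.}, vol.~64, pp.~1--8, 2009.

\bibitem{MP}
J.~Matkowski and P.~Pasteczka, ``Mean-type mappings and invariance
principle,'' arXiv:2005.10623, 2020.

\bibitem{LL}
J.~Lorenz and D.~A. Lorenz, ``On conditions for convergence to
consensus,'' arXiv:0803.2211, 2008.

\bibitem{Glaeser}
G.~Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,''
\emph{Ann. Inst. Fourier}, vol.~13, pp.~203--210, 1963.

\bibitem{Bauso}
D.~Bauso, L.~Giarr\'e, and R.~Pesenti, ``Non-linear protocols for
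optimal distributed consensus in networks of dynamic agents,''
\emph{Systems Control Lett.}, vol.~55, pp.~918--928, 2006.

\bibitem{Cortes}
J.~Cort\'es, ``Distributed algorithms for reaching consensus on general
functions,'' \emph{Automatica}, vol.~44, pp.~726--737, 2008.

\bibitem{BGP}
O.~Bournez, D.~S. Gra\c{c}a, and A.~Pouly, ``Polynomial time corresponds
to solutions of polynomial ordinary differential equations of polynomial
length,'' \emph{J. ACM}, vol.~64, no.~6, 2017.

\bibitem{Bournez}
O.~Bournez, ``One polynomial field for every Euler step and the flow:
Polynomial dynamics for P and PSPACE,'' arXiv:2610.40025, 2026.

\bibitem{SS}
H.~T. Siegelmann and E.~D. Sontag, ``On the computational power of
neural nets,'' \emph{J. Comput. System Sci.}, vol.~50, pp.~132--150,
1995.

\bibitem{Branicky}
M.~S. Branicky, ``Universal computation and other capabilities of hybrid
and continuous dynamical systems,'' \emph{Theoret. Comput. Sci.},
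vol.~138, pp.~67--100, 1995.

\bibitem{LSYZ}
J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang, ``Deep network approximation for
smooth functions,'' \emph{SIAM J. Math. Anal.}, vol.~53, pp.~5465--5506,
2021.

\bibitem{Ko}
K.-I. Ko, \emph{Complexity Theory of Real Functions}. Boston:
Birkh\"auser, 1991.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}.
Berlin: Springer, 1998.
\end{thebibliography}
\end{document}
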